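# THE STATISTICAL COST OF REDUNDANT WIDTH IS THE LEARNING COEFFICIENT OF ONE NEURON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What does one more neuron cost a Bayesian network that can already represent its teacher? Freeze a neuron drawn from the prior and refit all the others. The probability that the teacher can still be matched within $\varepsilon$ is $\varepsilon^{\kappa+o(1)}$ for an exponent $\kappa$. For subanalytic neurons with a scalable amplitude and finite-dimensional features, we prove that the learning coefficient is concave and piecewise affine in the width beyond an explicit threshold. Every sufficiently late neuron adds exactly $\sigma^2\kappa/n+o(n^{-1})$ to the prediction risk. For analytic neurons with infinite-dimensional features, the same exponent gives the asymptotic slope. When the finite-dimensional features lie in an open half-space, the law also holds at growing width: the risk is $(\kappa+o(1))\sigma^2m/n$ throughout $\log n\ll m\ll n$. In that regime, at a nonzero teacher, a trace-type weight decay reduces the cost by at most an explicit constant factor. Quadratic networks attain this bound.

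## 1 INTRODUCTION

Extra width changes a Bayesian predictor even after it has stopped enlarging the function class. For quadratic networks on $\mathbb R^d$ with a rank-$r$ teacher, Anonymous (2027) shows that each extra neuron costs $\sigma^2(d-r)/(2n)$ in risk. That calculation rests on the Wishart density and Schur complements. We ask what determines the cost when neither is available.

The answer involves a single neuron. Let $D(w)$ be the smallest distance to the teacher that a wide network can reach when one of its neurons is frozen at $w$. Define the *price* $\kappa$ by $\Pr\{D(w)\le\varepsilon\}=\varepsilon^{\kappa+o(1)}$, with $w$ drawn from the prior. For finite-dimensional features and every sufficiently large fixed width $m$,

$$\mathbb ER_{\rm mean}(m+1)-\mathbb ER_{\rm mean}(m)=\frac{\sigma^2\kappa}{n}+o(n^{-1}).\tag{1}$$

The teacher need not be generic or identifiable, and its representation need not be unique.

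**Why one width at a time is not enough.** Singular learning theory expresses the risk through a learning coefficient $\lambda_m$, obtained by resolving the singularities of the width-$m$ loss (Watanabe, 2009). Each width poses a new problem in more variables. We show that one problem with $2p+1$ neurons, where $p$ is the feature dimension, controls all larger widths.

**The width law and its consequences.** This reduction makes $\lambda_m$ a minimum of finitely many affine functions, with final slope $\kappa/2$ (Theorem 3.1). The slope persists for infinite-dimensional analytic features (Theorem 3.2), and the piecewise affine form persists for a layer inside a deeper model (Corollary 3.3). The price is often easy to compute. For nonnegative matrix factorization it is the size of a maximum matching among the zero entries of the true matrix (Corollary 4.2).

**Widths that grow with the sample.** A fixed-width expansion does not say how large $n$ must be. For positive models and $\log n\ll m\ll n$, we identify the posterior mean with the solution of a convex program (Theorem 5.1). This yields the same price and a sharp limit on what weight decay can save (Corollaries 5.2 and 5.3).

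**What the analysis adds to prior work.** Exact width dependence is known in particular models, including reduced rank regression (Aoyagi & Watanabe, 2005), factor analysis in certain ranges (Drton et al., 2025), and quadratic networks (Anonymous, 2027). Upper bounds are known for nonnegative factorization (Hayashi & Watanabe, 2017) and analytic three-layer networks (Watanabe, 2001; 2026; Kurumadani, 2026). Rousseau & Mengersen (2011) found the threshold at which surplus mixture components empty or merge. That threshold appears here as one evaluation of $\kappa$. We know of no earlier general theorem giving eventual linearity, concavity, or the slope.

Several ingredients are borrowed. The Euler–Stein calculation in Appendix D follows Anonymous (2027), and its conclusion for analytic models is part of Watanabe's theory. The Taylor localization in Appendix C is the device behind Watanabe's sublinear bounds. Glazer & Hendel (2019) study how convolution improves singularities, whereas our main concern is the vanishing of convolution powers at the boundary of a cone. Section 5 uses Cramér tilting. Its convex program is related to mean-field network objectives (Mei et al., 2018) and the entropic barrier (Bubeck & Eldan, 2015).

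## 2 MODEL AND PREDICTION RISK

A neuron is $w=(a,\theta)$, with amplitude $a\ge0$ and shape $\theta\in\Theta$. Here $\Theta$ is a finite product of compact balls, spheres and polytopes, with dimension $N\ge1$ and normalized volume $\nu$. Given features $\psi:\Theta\to L^2(P_x)$, put

$$\phi(w)=a\psi(\theta),\qquad S=\sum_{j=1}^m\phi(w_j),\qquad \mu(dw)=a^{\alpha-1}da\,\nu(d\theta),\tag{2}$$

where $\alpha>0$ is rational. Let $\mu_B$ be the restriction of $\mu$ to $a\le B$. Under the prior, neurons are independent with law proportional to $\varphi(a)\mu_B(dw)$, where $\varphi$ is continuous, positive and subanalytic on $[0,B]$.

"Subanalytic" always means globally subanalytic. This includes semialgebraic functions and analytic functions restricted to compact boxes. The amplitude may be the size of a trainable readout, whose sign or direction is part of $\theta$. For a fixed readout and an activation homogeneous of degree $q$ on $\mathbb R^d$, polar coordinates give (2) with $\alpha=d/q$.

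Let $\mathcal H$ be the closed span of the features, with inner product $f\cdot f'$ and norm $|f|$. We use either of two assumptions.

- **(F)** $p=\dim\mathcal H<\infty$, the map $\psi$ is continuous and subanalytic, and the functions in $\mathcal H$ have moments of all orders.
- **(A)** The map $\psi$ is real analytic into $\mathcal H$ on a neighborhood of $\Theta$. The dimension of $\mathcal H$ is arbitrary.

The teacher $f_*$ is a sum of $r$ neurons with amplitudes in $(0,B)$. We observe $y_i=f_*(x_i)+\epsilon_i$, with independent $x_i\sim P_x$ and $\epsilon_i\sim\mathcal N(0,\sigma^2)$. The posterior $\pi_n$ multiplies the prior by $e^{-nL_n/(2\sigma^2)}$, where $L_n=n^{-1}\sum_i(y_i-S(x_i))^2$. The risks are

$$R_G=\mathbb E_{\pi_n}|S-f_*|^2,\qquad R_{\rm mean}=|\mathbb E_{\pi_n}S-f_*|^2 .$$

For $m\ge r$, the learning coefficient $\lambda_m$ and multiplicity $\chi_m$ are defined by the prior probability

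$$V_m(\varepsilon)=\Pr\{|S-f_*|\le\varepsilon\}\asymp\varepsilon^{2\lambda_m}\log^{\chi_m-1}(1/\varepsilon),\qquad\varepsilon\to0.\tag{3}$$

Sublevel volumes of subanalytic functions always have this form; see Appendix A.

**The price.** For $k\ge r$, let $\mathcal M_k$ be the set of sums of $k$ neurons with amplitudes at most $B$. Define

$$D_k(w)=\operatorname{dist}(f_*-\phi(w),\mathcal M_k),\qquad \mu_B\{D_k\le\varepsilon\}=\varepsilon^{\kappa_k+o(1)},\qquad \kappa=\lim_{k\to\infty}\kappa_k.\tag{4}$$

The function $D_k$ is subanalytic, nonincreasing in $k$, and at most $Ca$. Hence the limit exists and $0\le\kappa\le\alpha$. The number $\kappa_k/2$ is the learning coefficient of the one-neuron profile loss $D_k^2$.

## 3 A WIDTH LAW FOR PREDICTION RISK

**Theorem 3.1** (exact width law). *Assume (F). There is $B_0$, independent of $m$, such that the following hold for $B\ge B_0$.*

*(a) There are finitely many rational pairs $(b_i,c_i)$, with $c_i\ge0$, such that*

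$$2\lambda_m=\min_i\,(b_i+c_im)\qquad\text{for all }m\ge2p+2.\tag{5}$$

*(b) The increments $2(\lambda_{m+1}-\lambda_m)$ are nonincreasing on this range and equal $\kappa$ for all sufficiently large $m$. The multiplicity $\chi_m$ is eventually affine in $m$.*

*(c) For each fixed $m\ge r$, $n\mathbb ER_{\rm mean}\to2\sigma^2\lambda_m$. In particular, (1) holds.*

**Theorem 3.2** (the slope in any feature dimension). *For every $k\ge r$ there is $C_k$ such that, for all $m>r$,*

$$\kappa m\le2\lambda_m\le\kappa_km+\begin{cases}C_k&\text{under (F)},\\ C_km^{N/(N+1)}&\text{under (A)}.\end{cases}\tag{6}$$

*In both cases $2\lambda_m/m\to\kappa$.*

**Corollary 3.3** (a layer inside a deeper model). *Let additional parameters $\vartheta$ be uniform on a box. Let $\psi(\vartheta,\theta)\in\mathbb R^p$ and $\mathcal K(\vartheta,S)\ge0$ be continuous and subanalytic. In (3), replace $|S-f_*|$ by $\mathcal K(\vartheta,\sum_ja_j\psi(\vartheta,\theta_j))$, and suppose this vanishes somewhere at some width. For sufficiently large $B$, formula (5) holds and $\chi_m$ is eventually affine. If every set $\psi(\vartheta,\Theta)$ is symmetric about zero, $\lambda_m$ is eventually constant.*

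This covers any one hidden layer of a deep ReLU or polynomial network on a finite input set, with $S$ the next layer's preactivations.

**Mechanism and proof.** In a network that fits the teacher, every neuron has small profile loss. This gives the lower bound in (6). The converse is less evident, because different neurons may need different corrections. Averaging boundedly many corrected networks produces one network that can absorb all such neurons at once (Appendix C).

Exact increments need more than a slope. They come from the following comparison, which uses no regularity of the features. Put $s=2p+1$. For a *core* $\mathbf w=(w_1,\dots,w_s)$, define

$$\mathcal Z(\mathbf w)=\sum_{j=1}^s[-1,1]\,\phi(w_j),\qquad h(\mathbf w)=\mu_1\{w:\phi(w)\in\mathcal Z(\mathbf w)\},$$

$$\varrho_{m,B}(A)=\int\mathbf 1\Big\{\sum_{j\le s}\phi(w_j)\in A\Big\}\,h(\mathbf w)^{m-s}\,\mu_B^{\otimes s}(d\mathbf w).\tag{7}$$

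**Proposition 3.4** (convolution powers are moments). *For every Borel map $\psi:\Theta\to\mathbb R^p$, every $m>s$ and $B\ge2$, and every Borel set $A$,*

$$C^{-1}\varrho_{m,B/2}(A)\le\mu_B^{\otimes m}\{S\in A\}\le C\varrho_{m,(m+1)B}(A).\tag{8}$$

*The constant $C$ depends only on $m,p,\alpha,B$.*

The width enters the integrand of (7) only as an exponent. One monomialization of the core therefore serves every width (Appendix B).

## 4 CALIBRATING THE PRICE

Call a model *positive* if (F) holds and some $e\in\mathcal H$ satisfies $e\cdot\psi>0$ on $\Theta$. Its neurons generate a closed pointed convex cone $\mathcal C$ with nonempty interior. Let $\mathcal C^*$ be the dual cone, and put

$$D(w)=\operatorname{dist}(f_*-\phi(w),\mathcal C),\qquad \Lambda(\ell)=\int e^{-\ell\cdot\phi}d\mu=\Gamma(\alpha)\int(\ell\cdot\psi)^{-\alpha}d\nu,\quad\ell\in\mathcal C^*.$$

**Proposition 4.1** (the price depends only on a face). *In a positive model with $B$ sufficiently large,*

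$$\mu\{D\le\varepsilon\}\asymp\inf_{\ell\in\mathcal C^*}e^{\ell\cdot f_*+\varepsilon|\ell|}\Lambda(\ell)=\varepsilon^{\kappa+o(1)}.\tag{9}$$

*The price depends only on the smallest face of $\mathcal C$ containing $f_*$, and it cannot increase when that face grows. It is zero in the interior of $\mathcal C$. If $\Theta$ is connected and $\psi$ is analytic, it is positive everywhere on the boundary.*

**Corollary 4.2** (explicit prices).

*(a) For quadratic networks with a rank-$r$ teacher, $\kappa=(d-r)/2$.*

*(b) Assume (A). Suppose the set $T$ of shapes whose feature equals a teacher feature is finite, nonempty and interior to $\Theta$. If some $\ell\perp f_*$ satisfies $\ell\cdot\psi(\theta)\ge\operatorname{dist}(\theta,T)^2$, then $\kappa=\min\{\alpha,N/2\}$.*

*(c) For networks $\sum_j(w_j^\top x)^{2q}$ with $q,d\ge2$, Gaussian inputs and linearly independent teacher weights, $\kappa=d/(2q)$.*

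*(d) Consider nonnegative tensor factorization, with uniform priors on the factor vectors and noisy observations of uniformly sampled entries. Then $\kappa$ is the fractional matching number of the hypergraph whose edges are the zero entries of the teacher. For matrices, this is the largest number of zero entries with no two in the same row or column.*

*(e) If $\psi(\Theta)$ is symmetric about zero, as with signed readouts, then $\kappa=0$.*

Part (a) recovers the increment of Anonymous (2027). The hypothesis in (b) is a nondegenerate dual certificate, as in sparse deconvolution (Duval & Peyré, 2015). Its two alternatives are the emptying and merging of Rousseau & Mengersen (2011). Part (d) shows that other mechanisms can be cheaper: a surplus factor need only vanish on a vertex cover of the zero pattern. The proofs are in Appendix E.

## 5 BEYOND FIXED WIDTH: GROWING NETWORKS AND WEIGHT DECAY

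Take a positive model and add the penalty $2g\,e\cdot S$ to $L_n$, where $0\le g\le1$. For quadratic networks with the centered Gaussian features of Anonymous (2027), $|\cdot|$ is the Frobenius norm, and $e=I$ gives ordinary weight decay. Put $\tau=\sigma^2m/n$ and

$$\ell_{\tau,g}=\operatorname*{argmin}_{\ell\in\mathcal C^*}\Big\{\log\Lambda(\ell)+\ell\cdot(f_*-ge)+\frac\tau2|\ell|^2\Big\},\qquad S_{\tau,g}=f_*-ge+\tau\ell_{\tau,g}.\tag{10}$$

**Theorem 5.1** (the posterior at growing width). *Fix a positive model and a bounded set of teachers in $\mathcal C$, and let $B$ be sufficiently large. If $m/\log n\to\infty$ and $m/n\to0$, then, uniformly over these teachers and over $g\in[0,1]$,*

$$\mathbb E\,\mathbb E_{\pi_n}|S-S_{\tau,g}|^2=o\big(\tau+|S_{\tau,g}-f_*|^2\big).\tag{11}$$

The uniformity includes teachers with weak modes of any size.

**Corollary 5.2** (the same price up to $m=o(n)$). *Under Theorem 5.1, for a fixed teacher and $g=0$, both $\mathbb ER_{\rm mean}$ and $\mathbb ER_G$ equal $(\kappa+o(1))\sigma^2m/n$.*

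**Corollary 5.3** (a sharp limit on weight decay). *Under Theorem 5.1, fix $f_*\ne0$. Let $e_F$ be the projection of $e$ onto the span of the smallest face containing $f_*$, and put $\varsigma=|e_F|/|e|>0$. Then*

$$\liminf_{n\to\infty}\ \inf_{0\le g\le1}\frac{n\,\mathbb ER_{\rm mean}}{\sigma^2m}\ \ge\ \frac{2\varsigma}{1+\varsigma}\,\kappa.\tag{12}$$

*For quadratic networks with $0<r<d$, the limit exists and equals the right side, which is $\sqrt{rd}-r$.*

Thus even a decay tuned with knowledge of the teacher leaves a cost linear in width whenever $\kappa>0$. The proofs are in Appendix F.

## 6 DISCUSSION AND LIMITATIONS

The cost of redundant width is governed by the prior probability that one neuron can be absorbed by the others. In positive models this probability is determined, up to constants, by the face of the cone on which the teacher lies. The same exponent governs fixed-width singular learning and networks whose width grows almost as fast as the sample.

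The theorems need a scalable amplitude and a compactly supported prior. They do not cover fixed readouts with nonhomogeneous activations, or ReLU features with infinite-dimensional span. We give no general formula for the intercepts in (5) and no bound on the last breakpoint. The growing-width results keep the feature dimension fixed. They do not treat arbitrary sequences with $1\ll m\lesssim\log n$. Corollary 5.3 concerns penalties linear in the represented function, and sparsity-inducing priors can do better, since $\kappa\le\alpha$.

## A SUBANALYTIC TOOLS

Continuous subanalytic maps on compact sets are Hölder, by the Łojasiewicz inequality. We also use three published results.

**Preparation** (Parusiński and Lion–Rolin; see Cluckers & Miller, 2011, Thm. 2.4). Given finitely many subanalytic functions of $(z,y)$, with $y\in\mathbb R$, the domain splits into finitely many subanalytic graphs and bands over $z$. Each band has a subanalytic center $\zeta(z)$, with graph disjoint from the band. On the band, each function either vanishes or has modulus comparable to $A(z)|y-\zeta(z)|^q$, where $A>0$ is subanalytic and $q\in\mathbb Q$.

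**Rectilinearization** (Hironaka; in this form, Cluckers & Miller, 2013). Let finitely many positive subanalytic functions be given on a subanalytic set. Up to a null set, it is a finite disjoint union of diffeomorphic images of sets $Y_0\times(0,1)^l$, with $Y_0$ bounded and open. On each, the given functions and the Jacobian are comparable to monomials with rational exponents in the last $l$ variables.

**Definability** (Comte et al., 2000; van den Dries & Miller, 1994). Finite parameter integrals of subanalytic functions are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. Definability is preserved by ratios, logarithms, infima and derivatives. A definable function of one variable has one-sided limits in $[-\infty,\infty]$.

Write $\lg H=1+|\log H|$. A *log-sum* is a finite sum of terms $G\prod_i\lg H_i$, where $G\ge0$ and $H_i>0$ are subanalytic.

**Lemma A.1.** *Let $F(z,y)\ge0$ be bounded and subanalytic, and zero for $y$ outside a fixed bounded set. Then $\int F(z,y)\,dy$ is comparable to a log-sum in $z$.*

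*Proof.* Integrate one variable at a time. It suffices to treat one bounded log-sum term with bounded support in that variable. By preparation, we must estimate

$$\int_{u}^{v}x^q\prod_i\lg(A_ix^{q_i})\,dx,$$

where $0\le u<v$ and $A_i>0$ are subanalytic in the other variables. Put $P(x)=\prod_i\lg(A_ix^{q_i})$. On the subanalytic set $\{v\le2u\}$, the integral is comparable to $(v-u)v^qP(v)$.

On $\{v>2u\}$, use $\lg(HH')\le\lg H\,\lg H'$. It gives $v^{q+1}P(v)$ if $q>-1$ and $u^{q+1}P(u)$ if $q<-1$. If $q=-1$, the integral is comparable to

$$\lg(v/u)\prod_i\{\lg(A_iu^{q_i})+\lg(A_iv^{q_i})\}.$$

Indeed, each factor of $P$ is one plus the modulus of an affine function of $\log x$. It is maximal at an endpoint, and is at least $\eta$ times its maximum outside a fraction $2\eta$ of the interval. When $q\le-1$, finiteness forces $u>0$. Every expression obtained is a log-sum. □

**Lemma A.2.** *Let $\beta\in(0,\infty)^l$ and $0\ne k\in[0,\infty)^l$. Let $\Pi(u)$ be a finite product of factors $1+|\xi\cdot u|$. Put $\rho=\min_{k_i>0}\beta_i/k_i$. Let $I$ be the set of minimizers, and $n_I$ the number of factors involving a coordinate in $I$. For each integer $t\ge0$, as $T\to\infty$,*

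$$\int_{u\ge0,\ k\cdot u\ge T}e^{-\beta\cdot u}\,\Pi(u)^t\,du\asymp e^{-\rho T}T^{|I|-1+tn_I}.$$

*Proof.* On the slice $k\cdot u=T'$, the exponential equals $e^{-\rho T'}\exp\{-\sum_{i\notin I}(\beta_i-\rho k_i)u_i\}$, with positive rates. The coordinates in $I$ range over a simplex of dimension $|I|-1$ and size $O(T')$. Integrating the others gives the upper bound for the slice. For the lower bound, restrict those other coordinates to $[0,1]$. The $n_I$ factors are then all comparable to $T'$ on a fixed fraction of the simplex. Finally, integrate over $T'\ge T$. □

Rectilinearization and the case $t=0$ give the asymptotic forms in (3) and (4).

## B THE CORE AND THE EXACT WIDTH LAW

### B.1 Proof of Proposition 3.4

Write $x_j=\phi(w_j)$ and $\mathcal Z_I=\sum_{i\in I}[-1,1]x_i$. From a finite or compact family of vectors, choose a basis of its span with maximal volume. By Cramer's rule, every member of the family has coordinates in $[-1,1]$ in this basis.

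**Upper bound.** Let $I$ index such a basis for $x_1,\dots,x_m$, so $|I|\le p$. By Carathéodory's theorem, the mean of the other vectors is a convex combination of at most $p+1$ of them. Hence some $J\subset I^c$ with $|J|=s-|I|$ satisfies

$$\sum_{j\notin I}x_j=\sum_{j\in J}t_jx_j,\qquad0\le t_j\le m.$$

Round each $t_j$ up to a positive multiple $t_j'$ of $1/(2s)$, changing it by at most $1/(2s)$. Then

$$v:=\sum_{j\notin I}x_j-\sum_{j\in J}t_j'x_j\in\tfrac12\mathcal Z_I.$$

There are finitely many labels $(I,J,t')$. For each, consider the Borel set of configurations where $(x_i)_{i\in I}$ is independent, every $x_j$ lies in $\mathcal Z_I$, and $v\in\frac12\mathcal Z_I$. These sets cover all configurations.

On one such set, write $v=\sum_{i\in I}v_i\psi(\theta_i)$, so that $|v_i|\le a_i/2$. Keep all shapes fixed and change amplitudes by

$$a_i'=a_i+v_i\quad(i\in I),\qquad a_j'=t_j'a_j\quad(j\in J),\qquad a_j'=a_j\quad\text{otherwise}.$$

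The $v_i$ depend linearly on the amplitudes outside $I$ and not on those in $I$. The map is therefore triangular and injective, with constant Jacobian $\prod_jt_j'$. Each amplitude changes by a factor in $[1/(2s),m+1]$, so the density changes by a bounded factor.

After the change, the core indexed by $I\cup J$ sums to the original $S$. Each remaining neuron has amplitude at most $B$ and lies in twice the zonotope $\mathcal Z$ of that core. By homogeneity of $\mu$, integrating such a neuron gives at most $B^\alpha h$. Summing over labels proves the upper bound.

**Lower bound.** Take a core with sum in $A$ and amplitudes at most $B/2$. Put $\eta=1/(2sm)$. Choose each other neuron with $a\le\eta$ and $\phi(w)\in\eta\mathcal Z$. These choices have measure $(\eta^\alpha h)^{m-s}$.

Let $I$ index a maximal-volume basis of the core. Since $\mathcal Z\subset s\mathcal Z_I$, the sum of the new neurons lies in $\frac12\mathcal Z_I$. Subtract this sum by adjusting the amplitudes in $I$. For each fixed $I$, this is a triangular map with Jacobian one. It changes amplitudes by factors in $[1/2,3/2]$, and the resulting network has sum in $A$. □

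### B.2 Proof of Theorem 3.1(a,b) and Corollary 3.3

We work in the setting of the corollary, which includes $\mathcal K=|S-f_*|$. The factor $\varphi$ affects only constants. By Carathéodory's theorem, a zero of $\mathcal K$ is attained with at most $p$ neurons once $B$ is large, so the sublevel volumes are positive.

The constant in (8) does not depend on $\psi$, so (8) may be integrated over $\vartheta$. It remains to estimate

$$\int\mathbf 1\{\mathcal K\le\varepsilon\}\,\mathbf 1\{a_{\max}\le B'\}\,h^t\,d\mu^{\otimes s}\,d\vartheta,\qquad t=m-s\ge1,\tag{13}$$

for $B'=B/2$ and $B'=(m+1)B$. Here $a_{\max}=\max(1,a_1,\dots,a_s)$.

We have $h=\alpha^{-1}\int\bar a^\alpha d\nu$, where $\bar a=\sup\{a\le1:a\psi(\vartheta,\theta)\in\mathcal Z\}$ is bounded and subanalytic. Lemma A.1 makes $h$ comparable to a log-sum on the whole core space, including unbounded amplitudes. For fixed $t$, the function $h^t$ is comparable to the sum of the $t$-th powers of its terms.

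Partition the core space so that $\mathcal K$ and each coefficient $G$ are either zero or positive. Rectilinearize these functions together with the $H_i$, the density and $a_{\max}$. *This step does not depend on $m$ or $B'$.* Write the cube coordinates as $e^{-u_i}$.

In a chart, $a_{\max}\asymp e^{\omega\cdot u}$, and $\omega\ge0$ because $a_{\max}\ge1$. Above a threshold for $B'$ independent of $m$, the set $\{a_{\max}\le B'\}$ contains $\{\omega\cdot u\le1\}$ and is contained in $\{\omega\cdot u\le C_{B'}\}$. Coordinates with $\omega_i>0$ can thus be dropped, changing only constant factors in the integral and in $\varepsilon$.

A chart where $\mathcal K\equiv0$ contributes a constant. In every other chart, each nonzero term contributes, up to such factors,

$$\int_{u\ge0,\ k\cdot u\ge\log(1/\varepsilon)}e^{-(b+tc)\cdot u}\,\Pi(u)^t\,du.$$

The vectors $b,c,k$ are rational and independent of $t$ and $B'$. Finiteness of $\mu_{B'}$ gives $b_i>0$. Boundedness of $h$ gives $c_i\ge0$. Boundedness of $\mathcal K$ at bounded amplitudes gives $k_i\ge0$. Terms with $k=0$ vanish for small $\varepsilon$.

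Lemma A.2 gives the same order for both values of $B'$. Its exponent is the minimum of the finitely many numbers $(b_i+tc_i)/k_i$, together with zero if a positive constant term occurs. This proves (5).

For large $t$, the minimizing terms and their index sets $I$ no longer change. The logarithmic power is then a maximum of finitely many affine functions $|I|-1+tn_I$, so it is eventually affine. Formula (5) implies that the increments are nonincreasing and eventually constant. In the additive model, Theorem 3.2 identifies that constant as $\kappa$.

Finally, suppose the features are symmetric, and fix a realized zero $(\vartheta_*,S_*)$. In the additive model at $\vartheta_*$ with teacher $S_*$, any neuron can be cancelled by its negative. Thus $\kappa_k=0$ for large $k$, and (6) bounds its learning coefficient uniformly in $m$. Restrict also $|\vartheta-\vartheta_*|\le\varepsilon$. The Hölder exponents of $\psi$, and of $\mathcal K$ near this zero, do not depend on $m$. Hence $\lambda_m$ is bounded and its final slope is zero. □

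## C PROOF OF THEOREM 3.2

If $|S-f_*|\le\varepsilon$, then $D_{m-1}(w_j)\le\varepsilon$ for every $j$. Independence gives $2\lambda_m\ge m\kappa_{m-1}\ge m\kappa$.

For the upper bound, fix $m$ and $k$ and let $\varepsilon\to0$. Suppose $A\subset\{a\le B,\ D_k\le\varepsilon\}$ is compact, and $\phi(A)$ lies within $O(\varepsilon)$ of a subspace of dimension at most $J$, where $J\ge2$. Project onto that subspace and take a maximal-volume basis, padding with elements of $A$ if necessary. This gives $v_1,\dots,v_J\in A$ such that every $w\in A$ satisfies

$$\phi(w)=\sum_{i=1}^Jt_i\phi(v_i)+O(\varepsilon),\qquad|t_i|\le1.$$

For each $i$, choose $f_i\in\mathcal M_k$ with $|\phi(v_i)+f_i-f_*|\le\varepsilon$.

Reserve $J(k+1)\le m$ neurons. Take all the others from the set obtained by multiplying the amplitudes in $A$ by $1/(2Jm)$. This set has measure comparable to $\mu(A)$. Their sum is $\sum_iT_i\phi(v_i)+O(\varepsilon)$, with $|T_i|\le1/(2J)$. Adding

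$$\sum_{i=1}^J\Big\{\Big(\frac1J-T_i\Big)\phi(v_i)+\frac{f_i}J\Big\}$$

gives $f_*+O(\varepsilon)$. This correction uses $J(k+1)$ neurons with amplitudes in $[0,B]$.

By Hölder continuity, a prior neuron matches any prescribed neuron's output within $\varepsilon$ with probability at least $c\varepsilon^{C_0}$. The exponent $C_0$ depends only on the model. Fubini's theorem now gives

$$V_m(C\varepsilon)\ge c\,\mu(A)^m\,\varepsilon^{C_0J(k+1)}.\tag{14}$$

Under (F), take $A=\{a\le B,\ D_k\le\varepsilon\}$ and $J=\max(p,2)$.

Under (A), fix an integer $q\ge2$. Cover $\Theta$ by $O(\varepsilon^{-N/q})$ closed coordinate balls of radius $\varepsilon^{1/q}$. One of them carries a part $A$ of the sublevel set with measure at least $\varepsilon^{\kappa_k+N/q+o(1)}$. Taylor expansion through degree $q-1$ allows $J=q^N$. Then (14) gives

$$2\lambda_m\le m(\kappa_k+N/q)+C_0(k+1)q^N.$$

Choose $q=\lceil m^{1/(N+1)}\rceil$. In either case, the finitely many widths too small for the construction are absorbed in $C_k$. Letting $m\to\infty$ and then $k\to\infty$ gives the slope. □

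## D FROM VOLUME TO RISK

We prove Theorem 3.1(c). Let $X_i$ be the vector of values of an orthonormal basis of $\mathcal H$ at $x_i$. Put $\mathcal I_n=n^{-1}\sum_iX_iX_i^\top$ and $Z_n=n^{-1/2}\sum_i\epsilon_iX_i$. With $\xi=\sqrt n(S-f_*)$,

$$n\{L_n(S)-L_n(f_*)\}=\xi\cdot\mathcal I_n\xi-2Z_n\cdot\xi.\tag{15}$$

Here $Z_n\Rightarrow Z\sim\mathcal N(0,\sigma^2I)$, with bounded fourth moments. For fixed $\delta>0$, the moment assumption gives $\Pr\{\|\mathcal I_n-I\|>\delta\}=O(n^{-K})$ for every $K$. Since $|S|\le Cm$, these exceptional designs are negligible, both here and in Appendix F.

Define $\nu_\varepsilon(A)=\Pr\{S\in f_*+\varepsilon A\}/V_m(\varepsilon)$. The closed unit ball has mass one. By (3), the ball of radius $R\ge1$ has mass at most $CR^C$. For each box $A$, the function $\varepsilon\mapsto\nu_\varepsilon(A)$ is bounded and definable, so it converges as $\varepsilon\to0$. Hence $\nu_\varepsilon$ converges vaguely to a nonzero measure $\nu_0$.

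Likewise, $V_m(t\varepsilon)/V_m(\varepsilon)$ converges. The limit is monotone and multiplicative in $t$, so by (3) it is $t^{2\lambda_m}$. Therefore $\nu_0(tA)=t^{2\lambda_m}\nu_0(A)$.

When $\|\mathcal I_n-I\|\le1/2$, the posterior normalizer relative to $\nu_{n^{-1/2}}$ is at least $e^{-C(1+|Z_n|)}$. For $|\xi|\ge8|Z_n|$, the likelihood factor is at most $e^{-|\xi|^2/(8\sigma^2)}$. Polynomial volume growth then gives $\mathbb E_{\pi_n}|\xi|^2\le C(1+|Z_n|^2)$. Vague convergence and uniform integrability yield

$$n\mathbb ER_{\rm mean}\to\mathbb E_Z|\langle\xi\rangle|^2,$$

where brackets denote the law proportional to $e^{-|\xi-Z|^2/(2\sigma^2)}\nu_0(d\xi)$.

Differentiating the homogeneity relation gives $\langle|\xi|^2\rangle-Z\cdot\langle\xi\rangle=2\sigma^2\lambda_m$. Gaussian integration by parts gives $\mathbb E\,Z\cdot\langle\xi\rangle=\mathbb E\langle|\xi-\langle\xi\rangle|^2\rangle$. Combining the two identities proves $\mathbb E|\langle\xi\rangle|^2=2\sigma^2\lambda_m$. □

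## E CONVEX GEOMETRY OF THE PRICE

Write $x\preceq y$ for $y-x\in\mathcal C$.

**Lemma E.1.** *For each $y\in\operatorname{int}\mathcal C$, there is $z\in\mathcal C^*$ with $z\cdot y=1$ such that $x\preceq p(z\cdot x)y$ for all $x\in\mathcal C$.*

*Proof.* The case $p=1$ is immediate. Otherwise let $z$ be the centroid of the $(p-1)$-dimensional convex body $K=\{\ell\in\mathcal C^*:\ell\cdot y=1\}$. Minkowski's centroid inequality states that $z-(\ell-z)/(p-1)\in K$ for every $\ell\in K$. Thus $pz-\ell\in\mathcal C^*$, so $\ell\cdot x\le p\,z\cdot x$ for all $\ell\in K$. Duality gives the claim. □

### E.1 Proof of Proposition 4.1

If $D(w)\le\varepsilon\le1$, pairing with $e$ bounds both the amplitude of $w$ and the total amplitude of the nearest point of $\mathcal C$. That point needs at most $p$ neurons. For large $B$ and $k$, the sets $\{D\le\varepsilon\}$ and $\{a\le B,\ D_k\le\varepsilon\}$ therefore coincide.

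On this set, $\ell\cdot\phi(w)\le\ell\cdot f_*+\varepsilon|\ell|$ for each $\ell\in\mathcal C^*$. Hence its measure is at most the infimum in (9).

Conversely, fix a unit vector $x_0\in\operatorname{int}\mathcal C$ and apply Lemma E.1 to $y=f_*+\varepsilon x_0$. If $z\cdot\phi(w)\le1/p$, then $D(w)\le\varepsilon$. Homogeneity of $\mu$ and the bound $|z|\le Cz\cdot x_0$ give

$$\Lambda(z)\le\Gamma(\alpha+1)p^\alpha\mu\{D\le\varepsilon\},\qquad z\cdot f_*\le1,\qquad\varepsilon|z|\le C.\tag{16}$$

This proves (9).

If $f'$ lies in the smallest face containing $f_*$, then $\eta f'\preceq f_*$ for some $\eta>0$. Thus $\operatorname{dist}(f_*-\eta x,\mathcal C)\le\eta\operatorname{dist}(f'-x,\mathcal C)$, which gives $\kappa(f_*)\le\kappa(f')$. This proves both assertions about faces.

For an interior teacher, $D=0$ at all small amplitudes. For a boundary teacher, take a unit $\ell\in\mathcal C^*$ orthogonal to $f_*$, so that $D\ge a\,\ell\cdot\psi$. Under the last hypothesis, $\ell\cdot\psi$ is a nonzero analytic function on a connected domain. The set $\{D=0\}$ is then null, and Lemma A.2 gives a positive exponent. □

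### E.2 Proof of Corollary 4.2

(a) Split $w=w_\parallel+w_\perp$ along the range of the teacher matrix $A_*$. Testing against $w_\perp$ gives $D(w)\ge|w_\perp|^2$. Also $ww^\top\preceq2w_\parallel w_\parallel^\top+2w_\perp w_\perp^\top$, so $D(w)\le2|w_\perp|^2$ for small $w$. The exponent is $(d-r)/2$.

(b) The certificate gives $D_k\ge ca\operatorname{dist}(\theta,T)^2$. For small $a$ and $\theta$ near $\theta_i\in T$, replace the corresponding teacher neuron $(a_i,\theta_i)$ by

$$\Big(a_i-a,\ \theta_i-\frac{a(\theta-\theta_i)}{a_i-a}\Big)$$

in local coordinates. The constant and linear Taylor terms cancel, so $D_k\le Ca|\theta-\theta_i|^2$. Away from $T$, use $D_k\le Ca$. The set $\{a\operatorname{dist}(\theta,T)^2\le\varepsilon\}$ has exponent $\min\{\alpha,N/2\}$ under any fixed amplitude bound.

(c) Let $z$ be the coordinates of $\theta$ in a basis beginning with the $r$ teacher weights. The form

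$$|z|^{2q-4}\Big(\sum_{i<j}z_i^2z_j^2+|z|^2\sum_{i>r}z_i^2\Big)$$

vanishes only on the teacher lines and grows quadratically away from them. Every form of degree $2q$ equals $\ell\cdot\psi$ for some $\ell$. Part (b) gives $\min\{d/(2q),(d-1)/2\}=d/(2q)$. For $r=0$, the same value follows from $D\asymp a$.

(d) Take the amplitude to be the $\ell_1$ norm of the first factor, with the other factors in unit cubes. For large $k$ and $B$, the set $\mathcal M_k$ contains every nonnegative tensor bounded entrywise by $f_*$. Thus $D_k=|(\phi(w)-f_*)_+|$.

Index the factor coordinates $u_v$ by the vertices of the hypergraph. If $D_k\le\varepsilon$, then $\prod_{v\in E}u_v\le C\varepsilon$ for every edge $E$. A fractional matching of weight $\rho$ then gives $\prod_vu_v\le C\varepsilon^\rho$, an event of volume $\varepsilon^{\rho+o(1)}$.

Conversely, a fractional vertex cover $(x_v)$ gives a box $\{u_v\le c\varepsilon^{x_v}\}$ on which $D_k\le\varepsilon$. Linear programming duality equates the two optimal exponents. König's theorem gives the matrix statement.

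(e) Cancelling the frozen neuron by its negative gives $D_{r+1}\equiv0$. □

## F GROWING WIDTH

### F.1 The tilted neuron

The objective in (10) is lower semicontinuous, strongly convex and coercive, so its minimizer $\ell$ exists and $\Lambda(\ell)<\infty$. Write $y=S_{\tau,g}$. Let $X=\phi(w)$ under the probability measure $P=e^{-\ell\cdot\phi}\mu/\Lambda(\ell)$. By homogeneity, $\ell\cdot X$ has the Gamma$(\alpha,1)$ law.

Differentiate the objective in a direction $v\in\mathcal C^*$, using monotone convergence. This gives $\mathbb E\,v\cdot X\le v\cdot y$. The left side is positive for $v\ne0$, because the features span $\mathcal H$. Differentiating along the ray through $\ell$ gives $\ell\cdot y=\alpha$. Hence

$$\mathbb EX\preceq y,\qquad y\in\operatorname{int}\mathcal C,\qquad(y-f_*+ge)\cdot y=\alpha\tau.\tag{17}$$

The last identity implies $|y|\le|f_*|+\sqrt{\alpha\tau}$, and therefore $|\ell|\le Cn$. Comparing the objective at $\ell$ and $\ell+e$ gives

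$$\log\Lambda(\ell)\le\log\Lambda(e)+e\cdot y+\tau|e|^2/2\le C.$$

**Lemma F.1** (reaching the target). *Let $X_1,\dots,X_m$ be independent copies of $X$. Uniformly in the setting of Theorem 5.1,*

$$P^{\otimes m}\Big\{\Big|\frac1m\sum_jX_j-y\Big|\le\frac1n\Big\}\ge n^{-C}e^{-o(m)}.$$

*Proof.* Use the norm $\|x\|_y=\inf\{t\ge0:-ty\preceq x\preceq ty\}$. Lemma E.1 and (17) give $\mathbb E\|X\|_y\le p$. Also $|\ell\cdot x|\le\alpha\|x\|_y$ for all $x$.

Fix $K>2p$ and condition the first $m-p$ variables on $\|X_j\|_y\le K$. This event has probability at least $(1-p/K)^m$. Their conditional mean $\bar x$ satisfies

$$\bar x\preceq\frac{y}{1-p/K},\qquad\ell\cdot\bar x\ge\alpha-CK^{-1/2}.$$

The second bound is Cauchy–Schwarz for the Gamma variable on the discarded event.

By John's theorem, $\|\cdot\|_y$ is within a factor $\sqrt p$ of a Euclidean norm. Chebyshev's inequality therefore puts the sample mean within $1/K$ of $\bar x$ in this norm, with conditional probability at least $1/2$. The required size of $m$ depends only on $K$ and $p$. For large $m$, the vector $Y=m^{-1}\sum_{j\le m-p}X_j$ then satisfies

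$$Y\preceq(1+\delta)y,\qquad\ell\cdot Y\ge\alpha-\delta,\qquad\delta=CK^{-1/2}.$$

Divide these amplitudes by $1+\delta$. The tilt density increases, so the probability decreases by at most a factor $(1+\delta)^{\alpha m}$. We obtain an event of probability at least $e^{-C\delta m}$ on which $y-Y\in\mathcal C$ and $\ell\cdot(y-Y)\le C\delta$.

On this event, write $m(y-Y)=x_1+\dots+x_p$, where each $x_i$ is the output of a neuron with amplitude at most $Cm$. Hölder continuity and $m\le n$ give $\mu\{|\phi(w)-x_i|\le1/n\}\ge n^{-C}$. On that set the density of $P$ is at least $ce^{-\ell\cdot x_i}$. Since $\sum_i\ell\cdot x_i\le C\delta m$, the last $p$ variables match these targets with probability at least $n^{-C}e^{-C\delta m}$. The total error is then at most $p/(mn)\le1/n$. Finally, $\delta$ can be made arbitrarily small. □

### F.2 Proof of Theorem 5.1

Put $Q=n|S-y|^2/(2\sigma^2)$. Completing the square gives

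$$\frac n{2\sigma^2}\{|S-f_*|^2+2g\,e\cdot S\}=Q+m\,\ell\cdot S+\text{constant}.$$

Set $X_j=m\phi(w_j)$. By homogeneity of $\mu$, the posterior is proportional to

$$e^{-Q+E}\,\mathbf 1\{\max_ja_j\le B\}\,dP^{\otimes m},$$

where, by (15),

$$E=-\frac{\xi\cdot(\mathcal I_n-I)\xi-2Z_n\cdot\xi}{2\sigma^2}+\sum_j\log\frac{\varphi(a_j)}{\varphi(0)}.$$

Fix a small $\delta>0$. Continuity gives $|\log(\varphi(a)/\varphi(0))|\le\delta+C_\delta a$, and positivity gives $\sum_ja_j\le C|S|$. On $\{\|\mathcal I_n-I\|\le\delta\}$, Young's inequality therefore yields

$$|E|\le Q/2+U,\qquad U=C\delta\,(m+n|y-f_*|^2)+C_\delta(1+|Z_n|^2).$$

On the event in Lemma F.1, $Q\le1$ for large $n$. The amplitude constraint also holds there, provided $B$ is sufficiently large. Consequently

$$\mathbb E_{\pi_n}e^{Q/2}\le e^{2U+3/2}\,n^Ce^{o(m)}.$$

Apply Jensen's inequality and average over the data. Exceptional designs are negligible by Appendix D. Since $\log n=o(m)$ and $\delta$ is arbitrary, $\mathbb E\,\mathbb E_{\pi_n}Q=o(m+n|y-f_*|^2)$. This is (11). □

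### F.3 Proofs of Corollaries 5.2 and 5.3

Put $\Delta=(S_{\tau,g}-f_*)/\sqrt\tau$. By (11), either expected risk divided by $\tau$ equals $(1+o(1))|\Delta|^2+o(1)$.

First fix $u\ge0$ and set $g=u\sqrt\tau$. Let $\Phi(\tau)$ be the minimum value in (10). The inequality

$$-u\sqrt\tau\,\ell\cdot e+\tau|\ell|^2/2\ge\sqrt\tau|\ell|-C_u$$

and (9) bound $\Phi$ from below. Substituting the vector $z$ of (16) bounds it from above. Together they give

$$\Phi(\tau)=\log\mu\{D\le\sqrt\tau\}+O_u(1)=\Big(\frac\kappa2+o(1)\Big)\log\tau.$$

The infimum may be taken over $\operatorname{int}\mathcal C^*$, because $\Lambda(\ell+\eta e)\le\Lambda(\ell)$. There $\Lambda$ is a finite subanalytic integral, so $\Phi$ is definable. Thus $2\tau\Phi'(\tau)$ has a limit as $\tau\to0$, and the last display forces that limit to be $\kappa$. Differentiating the minimum at its unique minimizer gives

$$2\tau\Phi'(\tau)=(\Delta+ue)\cdot\Delta\longrightarrow\kappa.\tag{18}$$

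For $u=0$, this proves Corollary 5.2.

For general $u$, (18) shows that $\Delta$ is bounded. By (17), $\ell\cdot f_*=\alpha-(\Delta+ue)\cdot\Delta$ is bounded too. Every $x$ in the teacher's face satisfies $0\preceq x\preceq Cf_*$ for some $C$, so $\ell\cdot x$ is bounded. The projection of $\Delta+ue=\sqrt\tau\ell$ onto the span of that face therefore tends to zero.

Let $b=u|e_F|$, and let $t$ be the norm of the component of $\Delta$ orthogonal to this span. Then $|\Delta|^2=t^2+b^2+o(1)$, and (18) gives

$$\kappa+o(1)\le t^2+tb\sqrt{\varsigma^{-2}-1}\le\frac{1+\varsigma^{-1}}2\,(t^2+b^2).$$

The last coefficient is the largest eigenvalue of the quadratic form in the middle. This proves the desired bound for fixed $u$.

For an arbitrary sequence $g\in[0,1]$, pass to a subsequence with $g/\sqrt\tau\to u\in[0,\infty]$. Strong convexity in (10) makes $\Delta$ a $2|e|$-Lipschitz function of $g/\sqrt\tau$, which handles finite $u$. If $u=\infty$, the last identity in (17) gives $g\,e\cdot f_*\le\alpha\tau+C\sqrt\tau|\Delta|$. Since $e\cdot f_*>0$, it follows that $|\Delta|\to\infty$. This proves (12).

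For quadratic networks, $\Lambda(\ell)$ is proportional to $(\det\ell)^{-1/2}$. If $A_*$ has eigenvalues $\zeta_i$, then $S_{\tau,g}$ has the same eigenvectors and eigenvalues

$$\tfrac12\Big\{\zeta_i-g+\sqrt{(\zeta_i-g)^2+2\tau}\Big\}.$$

With $g=u\sqrt\tau$, let $x>0$ solve $x(x+u)=1/2$. Then

$$|\Delta|^2\to ru^2+(d-r)x^2=\frac r{4x^2}+dx^2-r.$$

The choice $x^2=\frac12\sqrt{r/d}$ corresponds to $u>0$ and gives $\sqrt{rd}-r$. Here $\varsigma=\sqrt{r/d}$ and $\kappa=(d-r)/2$, so this value equals the right side of (12). □
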